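# A rank identity characterizes fast local convergence of the Levenberg-Marquardt method for smooth nonzero-residue problems under an error bound condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

Available results on superlinear convergence of the Levenberg-Marquardt method (LM) for nonzero-residue least-squares problems require the omitted part $S=\nabla^2f-J^TJ$ of the Hessian to vanish on the solution set. We determine how far this requirement can be relaxed, for $C^4$ residuals under a gradient error bound and with the gradient norm as LM parameter. The method is stable and superlinearly convergent around every point of an open piece of the stationary set if, and only if,
$$\operatorname{rank}J=\operatorname{rank}\nabla^2 f+\operatorname{rank}S$$
on that piece. The convergence is then quadratic, although $S$ may be arbitrarily large and the rank of $J$ may vary. Under this identity, the quadratic estimate is uniform exactly when $(J^TJ)^\dagger\nabla^2f$ is locally bounded on the stationary set. Without that bound, $o(\log(1/\varepsilon))$ iterations still suffice to reach accuracy $\varepsilon$ from all nearby points. Smooth examples in two variables show that no choice of LM parameters improves this last estimate.

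**Keywords.** Levenberg-Marquardt method; Nonzero residue; Error bound; Rank additivity; Lower bound

## 1 Introduction

This work concerns the largest class of nonlinear least-squares (NLS) problems on which the Levenberg-Marquardt (LM) method converges fast. The residue may be nonzero, the stationary points may be non-isolated, and the Jacobian may change rank.

LM discards the term $S$ of the Hessian that contains the second derivatives of the residuals. At an isolated minimizer with a full-rank Jacobian, the local rate of the Gauss-Newton method is governed by $(J^TJ)^{-1}S$, and it is quadratic when $S=0$ there [1, 2]. Rank-deficient problems were studied in [3, 4]. For zero residue, Yamashita and Fukushima [5] and Fan and Yuan [6] proved quadratic convergence under an error bound, without any rank condition.

The closest work is that of Behling, Gonçalves and Santos [7], who allowed nonzero residue under an error bound on the gradient. They obtained superlinear and quadratic rates from hypotheses that force $S=0$ on the stationary set. For small nonzero $S$ they obtained a linear rate, with a parameter bounded away from zero if the rank diminishes. They concluded that fast convergence calls for a vanishing $S$. The extension to singular scaling in [8] uses hypotheses of the same kind and asks for weaker ones. For nonzero residue, the analyses in [9, 10] give linear rates. More recently, Yudin and Gasnikov [11] proved a lower bound of order $\log(1/\varepsilon)$ for Gauss-Newton-type methods over a Polyak-Łojasiewicz class of nonzero-residue problems. Such a bound does not identify the problems on which convergence is fast.

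We identify them for $C^4$ residuals, under the error bound of [7] and with the parameter $\mu_k=\|\nabla f(x_k)\|$ used there. What matters is the rank of $S$, and not its size. The identity $\operatorname{rank}J=\operatorname{rank}\nabla^2f+\operatorname{rank}S$ on an open piece of the stationary set implies stability and quadratic convergence around each of its points. Conversely, stability and superlinear convergence around each of these points imply the identity. At an isolated solution, the identity reduces to $S=0$.

The uniform estimate $\operatorname{dist}(x_{k+1},X^*)\le C\operatorname{dist}(x_k,X^*)^2$ of [7] does not extend to this whole class, and we determine when it does. Moreover, given any $\varphi(\varepsilon)=o(\log(1/\varepsilon))$, we construct a $C^\infty$ problem in the class whose worst-case local iteration count is at least $\varphi(\varepsilon)$, however the LM parameters are chosen. This matches our upper bound.

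When $J$ has full column rank, the identity can be anticipated by differentiating the Gauss-Newton map, as in the classical theory. In general, the LM map need not be differentiable at a solution. The bound $\|d_k\|=O(\operatorname{dist}(x_k,X^*))$, on which [5, 7, 8] rely, may also fail. We replace it by a square-root estimate, and we obtain slowly converging sequences by the Lyapunov-Perron method.

Section 2 presents the assumptions and the rank identity, and Section 3 contains the one-step estimates. Sufficiency, necessity and uniformity are treated in Section 4. Section 5 gives the examples and the lower bound, and Section 6 closes the paper.

## 2 Assumptions

Let $F:\mathbb R^n\to\mathbb R^m$ be twice continuously differentiable, with Jacobian $J$, and let
$$f(x)=\tfrac12\|F(x)\|^2,\qquad X^*=\{x\mid \nabla f(x)=0\}.$$
We write
$$A(x)=J(x)^TJ(x),\qquad S(x)=\sum_{i=1}^mF_i(x)\nabla^2F_i(x),\qquad H(x)=\nabla^2f(x)=A(x)+S(x).$$
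The LM iteration is
$$(A(x_k)+\mu_kI)d_k=-\nabla f(x_k),\qquad x_{k+1}=x_k+d_k, \tag{1}$$
and it stops if it reaches $X^*$. *Unless another choice is announced, $\mu_k=\|\nabla f(x_k)\|$.*

Norms are Euclidean and $B(z,r)$ is a closed ball. The range, null space and Moore-Penrose inverse of a matrix $M$ are denoted by $\mathcal R(M)$, $\mathcal N(M)$ and $M^\dagger$. The second derivative of $\nabla f$ at $z$ is the bilinear map $D(z)[\cdot,\cdot]$, so that $u^TD(z)[v,w]$ is symmetric in $u,v,w$.

Fix $x_*\in X^*$. The following two assumptions are in force throughout Sections 2 to 4.

**Assumption 1.** $F$ is of class $C^4$ on a neighborhood of $B(x_*,r)$.

**Assumption 2.** There is $\omega>0$ such that $\omega\operatorname{dist}(x,X^*)\le\|\nabla f(x)\|$ on $B(x_*,r)$.

Assumption 2 is that of [7], whereas Assumption 1 asks for more smoothness than is used there. It is known that error bounds give the solution set a manifold structure [12, 13]. We include the short argument for the version we need.

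**Lemma 1.** *After decreasing $r$, the set $V=X^*\cap\operatorname{int}B(x_*,r)$ is a $C^3$ manifold whose tangent space at $z$ is $\mathcal N(H(z))$. There is $\omega_0>0$ such that $\|H(z)v\|\ge\omega_0\|v\|$ for all $z\in V$ and $v\in\mathcal R(H(z))$. Moreover, for $z\in V$,*
$$\zeta^TD(z)[w,w]=0\qquad\text{for all }\zeta,w\in\mathcal N(H(z)). \tag{2}$$

*Proof.* Let $\ell=\operatorname{rank}H(x_*)$ and let $Q_*$ be the orthogonal projector onto $\mathcal R(H(x_*))$. Near $x_*$, the equation $Q_*\nabla f(x)=0$ defines a $C^3$ manifold $\mathcal M$ of codimension $\ell$ that contains $X^*$.

Suppose that points $x\in\mathcal M\setminus X^*$ tend to $x_*$, and let $\bar x$ be a nearest point of $X^*$. Then
$$\nabla f(x)=(I-Q_*)\nabla f(x)=(I-Q_*)H(x_*)(x-\bar x)+o(\|x-\bar x\|)=o(\|x-\bar x\|),$$
which contradicts Assumption 2. Thus $X^*=\mathcal M$ near $x_*$.

The tangent space at $z$ is contained in $\mathcal N(H(z))$. By continuity, $\ell$ singular values of $H(z)$ stay bounded away from zero. This proves the first two assertions.

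For (2), take a $C^2$ curve $\gamma$ in $V$ with $\gamma(0)=z$ and $\gamma'(0)=w$. Differentiating $\nabla f(\gamma(t))=0$ twice gives $D(z)[w,w]+H(z)\gamma''(0)=0$, and we multiply by $\zeta^T$. □

We say that the *rank identity* holds at $z\in X^*$ if
$$\operatorname{rank}J(z)=\operatorname{rank}H(z)+\operatorname{rank}S(z). \tag{R}$$
The next lemma is an instance of the theory of rank additivity [14].

**Lemma 2.** *With all matrices evaluated at $z$, the following are equivalent:*

*a) (R) holds;*

*b) $\mathcal N(H)+\mathcal N(S)=\mathbb R^n$;*

*c) $\mathcal N(A)\subset\mathcal N(H)$ and $HA^\dagger H=H$.*

*They imply $H\succeq0$, $S\preceq0$ and $SA^\dagger H=0$.*

*Proof.* Let $c$ be the codimension of $\mathcal N(H)+\mathcal N(S)$. Since $A=H-S$,
$$n-\operatorname{rank}J\ge\dim\big(\mathcal N(H)\cap\mathcal N(S)\big)=n-\operatorname{rank}H-\operatorname{rank}S+c. \tag{3}$$
Hence a) implies b).

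Assume b), and write any $v$ as $w+u$ with $Hw=0$ and $Su=0$. Then $v^THv=u^TAu\ge0$ and $v^TSv=-w^TAw\le0$. Thus $A$ is the sum of the positive semidefinite matrices $H$ and $-S$, so $\mathcal N(A)=\mathcal N(H)\cap\mathcal N(S)$. Equality holds in (3), which gives a). Also $HA^\dagger Hv=HA^\dagger Au=Hu=Hv$, which gives c).

Finally, assume c) and put $u=A^\dagger Hv$. Then $Au=Hv=Hu$, so $Su=0$ and $H(v-u)=0$. This proves b) and $SA^\dagger H=0$. □

**Remark 1.** The fast rates in [7] assume $\|(J(x)-J(z))^TF(z)\|\le C\|x-z\|^{1+\delta}$, with $0<\delta\le1$, for all $x$ and all $z\in X^*$ near $x_*$. The vector on the left is $S(z)(x-z)+O(\|x-z\|^2)$. Under Assumption 1, these hypotheses therefore say that $S=0$ on $X^*$ near $x_*$, a special case of (R). If $z\in V$ is isolated, then $\operatorname{rank}H(z)=n$ and (R) is equivalent to $S(z)=0$.

**Definition 1.** LM is *locally superlinear at* $z\in X^*$ if for each $\varepsilon>0$ there is $\delta>0$ with the following property. Every LM sequence starting in $B(z,\delta)$ stays in $B(z,\varepsilon)$ and, unless it stops, satisfies
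$$\operatorname{dist}(x_{k+1},X^*)=o(\operatorname{dist}(x_k,X^*)).$$
LM is *locally quadratic at* $z$ if, in addition, each such infinite sequence converges to some $x_\infty\in X^*$, with
$$\operatorname{dist}(x_{k+1},X^*)=O(\operatorname{dist}(x_k,X^*)^2),\qquad \|x_{k+1}-x_\infty\|=O(\|x_k-x_\infty\|^2).$$
These constants may depend on the sequence.

## 3 Auxiliary results

We examine one step from a point $x\notin X^*$ close to a reference point $z\in V$. Let $\bar x$ be a nearest point of $X^*$, and put
$$h=x-\bar x,\qquad e=\|h\|,\qquad \rho=\|x-z\|,\qquad g=\nabla f(x),\qquad\mu=\|g\|.$$
Thus $e\le\rho$, and $e$ may be much smaller than $\rho$. The step is $d$, the new point is $x_+=x+d$, and $e_+$ and $g_+$ refer to $x_+$. Along a sequence we write $e_k$ and $g_k$.

The symbols $J,A,H,S,D$ without an argument are evaluated at $z$, and a bar means evaluation at $\bar x$. We let $P$ be the orthogonal projector onto $\mathcal N(A)$, and define
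$$\kappa(z)=\|A(z)^\dagger H(z)\|.$$

As $x\to z$, Assumption 2 and Taylor's formula give
$$\omega e\le\mu=O(e),\qquad g=\bar Hh+O(e^2)=Hh+O(\rho e). \tag{4}$$
If also $d\to0$, they give
$$g_+=\bar H(h+d)+O(e^2+\|d\|^2),\qquad \omega e_+\le\|g_+\|. \tag{5}$$

**Lemma 3.** *Suppose $\mathcal N(A)\subset\mathcal N(H)$ at $z\in V$. Then, as $x\to z$,*
$$d=O(\rho),\qquad (I-P)d=-A^\dagger g+O(\rho^2),\qquad g_+=(I-HA^\dagger)g+O(\rho^2). \tag{6}$$
*If (R) holds at $z$, then $e_+=O(\rho^2)$. For $z$ in a compact subset of $V$, the constants in the estimates of $d$, $g_+$ and $e_+$, and the radius on which they hold, depend on $z$ only through an upper bound for $\kappa(z)$.*

*Proof.* Put $u=A^\dagger Hh$ and $v=d+u$. Then $\|u\|\le\kappa(z)e$, and $Au=Hh$ because $\mathcal R(H)\subset\mathcal R(A)$. By (4),
$$(A(x)+\mu I)v=A(x)u-g+\mu u=O(\rho e). \tag{7}$$
We have $\|(A(x)+\mu I)^{-1}\|\le1/(\omega e)$ and $\|A(x)(A(x)+\mu I)^{-1}\|\le1$. Hence $v=O(\rho)$ and $A(x)v=O(\rho e)$. It follows that $d=O(\rho)$ and $Av=O(\rho^2)$. Therefore
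$$(I-P)d=A^\dagger Av-u=-A^\dagger g+O(\rho^2).$$

Next, $H=HA^\dagger A$ gives $\|Hv\|\le\kappa(z)\|Av\|=O(\rho^2)$. By (5),
$$g_+=H(h-u)+O(\rho^2)=(I-HA^\dagger)Hh+O(\rho^2).$$
Together with (4), this proves the last formula in (6). Under (R), we have $(I-HA^\dagger)H=0$ by Lemma 2.

Apart from $\kappa(z)$, the estimates of $d$, $g_+$ and $e_+$ used only $\omega$ and bounds on the derivatives of $F$. □

Taking $z=\bar x$ gives $e_+=O(e^2)$ as long as $\kappa$ stays bounded. The next lemma supplies what is missing when it does not.

**Lemma 4.** *Suppose (R) holds at all points of $X^*$ near $z\in V$. Then, as $x\to z$,*
$$\|d\|=O(\sqrt{\rho e}),\qquad e_+=O(\sqrt\rho\,e). \tag{8}$$

*Proof.* Keep $u$ and $v$ from the previous proof, and define
$$E^2=v^T(A(x)+\mu I)v=\|J(x)v\|^2+\mu\|v\|^2.$$
Then $\|v\|=O(E/\sqrt e)$ and $\|\bar Jv\|\le\|J(x)v\|+O(e\|v\|)=O(E)$. By Lemma 2 at $\bar x$, the matrices $\bar H$ and $-\bar S$ are positive semidefinite. Their sum is $\bar A$, so
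$$v^T\bar Hv=O(E^2),\qquad -v^T\bar Sv=O(E^2). \tag{9}$$
By Lemma 2 at $z$, we have $H(u-h)=0$ and $Su=0$. Since $\bar H-H$ and $\bar S-S$ are $O(\rho)$,
$$\bar H(u-h)=O(\rho e),\qquad (u-h)^T\bar H(u-h)=O(\rho e^2),\qquad -u^T\bar Su=O(\rho e^2). \tag{10}$$

Expanding the middle expression in (7) around $\bar x$ gives
$$(A(x)+\mu I)v=\bar H(u-h)-\bar Su+O(e^2).$$
Multiply by $v^T$ and apply the Cauchy-Schwarz inequality to the semidefinite forms $\bar H$ and $-\bar S$. From (9) and (10),
$$E^2=O(E\sqrt\rho\,e)+O(Ee^{3/2}),$$
so $E=O(\sqrt\rho\,e)$. Thus $\|d\|\le\|v\|+\|u\|=O(\sqrt{\rho e})$.

Finally, $\bar Hv=O(E)$ by (9). Hence $\bar H(h+d)=\bar Hv-\bar H(u-h)=O(\sqrt\rho\,e)$, and (5) yields the bound on $e_+$. □

The last auxiliary result is a standard form of the Lyapunov-Perron construction; see [15] for results of this type.

**Lemma 5.** *Let $\Lambda$ be a real square matrix with no eigenvalue of modulus one. Let $\psi_k$ be continuous maps on the closed unit ball that tend to zero uniformly as $k\to\infty$. Then, for some $k_0$, there is a sequence $\{y_k\}_{k\ge k_0}$ in that ball with $y_{k+1}=\Lambda y_k+\psi_k(y_k)$.*

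*Proof.* Let $\Pi_s$ and $\Pi_u$ be the spectral projectors for the eigenvalues inside and outside the unit circle. Put $\Gamma_i=\Lambda^i\Pi_s$ for $i\ge0$, and $\Gamma_i=-(\Lambda|_{\mathcal R(\Pi_u)})^i\Pi_u$ for $i<0$. Then $\sum_i\|\Gamma_i\|<\infty$. Also $\Gamma_{i+1}-\Lambda\Gamma_i$ equals $I$ for $i=-1$ and zero otherwise.

For large $k_0$, the map
$$\{y_k\}\longmapsto\Big\{\sum_{j\ge k_0}\Gamma_{k-1-j}\,\psi_j(y_j)\Big\}_{k\ge k_0}$$
sends the set of sequences in the unit ball into itself. In the product topology, this set is compact and convex and the map is continuous. The Schauder-Tychonoff theorem gives a fixed point, which satisfies the recursion. □

## 4 Local convergence

In this section $U$ is a relatively open subset of $V$. Constant and diminishing rank are treated together.

### 4.1 Sufficiency of the rank identity

**Theorem 1.** *Suppose Assumptions 1 and 2 hold, and (R) holds on $U$. Then LM with $\mu_k=\|\nabla f(x_k)\|$ is locally quadratic at every point of $U$.*

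*Proof.* Fix $z\in U$ and $\varepsilon>0$. By Lemma 4, there is $\rho_0\le\varepsilon$ such that $X^*\cap B(z,\rho_0)\subset U$ and
$$e_+\le e/2,\qquad \|d\|\le\sqrt e\qquad\text{on }B(z,\rho_0)\setminus X^*. \tag{11}$$
Choose $\delta>0$ with $\delta+4\sqrt\delta\le\rho_0$, and let $x_0\in B(z,\delta)$. By induction, the iterates stay in $B(z,\rho_0)$, with $e_k\le2^{-k}\delta$ and $\sum_k\|d_k\|\le4\sqrt\delta$. An infinite sequence therefore converges to some $x_\infty\in U$.

Now take $x_\infty$ as the reference point, and put $\Delta_k=\sup_{j\ge k}\|x_j-x_\infty\|$. By Lemma 4 and (11), there is $C$ such that, for large $k$,
$$\Delta_k\le\sum_{j\ge k}\|d_j\|\le C\sqrt{\Delta_k}\sum_{j\ge k}\sqrt{e_j}\le4C\sqrt{\Delta_ke_k}.$$
Hence
$$e_k\le\|x_k-x_\infty\|\le16C^2e_k. \tag{12}$$
Lemma 3 at $x_\infty$ gives $e_{k+1}=O(\|x_k-x_\infty\|^2)$. Together with (12), this proves both quadratic estimates. □

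### 4.2 Necessity of the rank identity

A single slow step does not rule out superlinear convergence. Moreover, (R) may fail at just one point of $U$, which most sequences do not converge to. The proof must therefore produce entire slow sequences.

**Theorem 2.** *Suppose Assumptions 1 and 2 hold, and LM with $\mu_k=\|\nabla f(x_k)\|$ is locally superlinear at every point of $U$. Then (R) holds on $U$.*

*Proof.* **Step 1: $\mathcal N(A)\subset\mathcal N(H)$ at every $z\in U$.** Suppose that $Aw=0$ and $Hw\ne0$. Take $x=z+sHw$ with $s\downarrow0$. Then $w^Tg=s\|Hw\|^2+O(s^2)$, while $(A(x)+\mu I)w=O(s)$. Since $w^Tg=-d^T(A(x)+\mu I)w$, the norm of $d$ stays bounded away from zero. This contradicts the stability required in Definition 1.

**Step 2: local coordinates.** Fix $z\in U$. Put $R=\mathcal R(H)$ and $T=\mathcal N(H)$, and let $Q$ be the orthogonal projector onto $R$. Define
$$p=Q\nabla f(x)\in R,\qquad w=(I-Q)(x-z)\in T.$$
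The derivative of $x\mapsto(p,w)$ at $z$ is invertible, so these are local coordinates, and $\rho=O(\|p\|+\|w\|)$. By (4), $g=p+O(\rho e)$. In particular, $\|p\|$ and $e$ have the same order, and $\mu=\|p\|(1+O(\rho))$.

Let $L:R\to R$ be the restriction of $I-HA^\dagger$. By Step 1, $R\subset\mathcal R(A)$, so $(p,p')\mapsto p^TA^\dagger p'$ is an inner product on $R$. Denote its norm by $|\cdot|$. The operator $L$ is self-adjoint for this inner product. By Lemma 2, (R) holds at $z$ exactly when $L=0$.

**Step 3: (R) holds on a dense subset of $U$.** Let $U_0$ be the set of points of $U$ near which $\operatorname{rank}J$ is constant on $X^*$. This set is dense, because in any nonempty open subset of $U$ a point of maximal rank belongs to $U_0$.

For $z\in U_0$, the matrix $A(\cdot)^\dagger$ is continuous on $X^*$ near $z$, so $\kappa$ is bounded there. Lemma 3, with $\bar x$ as the reference point, gives $g_+=(I-\bar H\bar A^\dagger)g+O(e^2)$. Hence
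$$p_+=Lp+o(|p|)\qquad\text{as }x\to z.$$

Suppose $L\neq0$. Let $\lambda_0$ be the smallest modulus of its nonzero eigenvalues, and let $\Pi$ be the projector onto $\mathcal R(L)$ along $\mathcal N(L)$. On a small ball about $z$ we have $|p_+-Lp|\le\lambda_0|p|/4$. If $|p-\Pi p|\le|\Pi p|$, then $|p|\le2|\Pi p|$, and therefore
$$|\Pi p_+|\ge\tfrac12\lambda_0|\Pi p|\ge|p_+-\Pi p_+|.$$

Start sufficiently close to $z$ with $0\ne p_0\in\mathcal R(L)$. By stability, the sequence stays in that ball. By induction, it never stops and $|p_{k+1}|\ge\lambda_0|p_k|/4$ for all $k$. This contradicts superlinear convergence, so (R) holds on $U_0$.

**Step 4: the iteration near a remaining point.** Suppose that (R) fails at some $z\in U$. By Step 3, Lemma 2 and continuity, $0\preceq H\preceq A$ at $z$. Choose $q\in R$ with $\|q\|=1$ and $Lq=\lambda q$, where $\lambda\ne0$.

For $u=A^\dagger q$ we have $Hu=(1-\lambda)Au$ and $u^TAu=q^Tu>0$. Hence $0\le\lambda\le1$. The value $\lambda=1$ would give $u\in T$ and $q^Tu=0$. Thus $0<\lambda<1$.

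Lemma 3 gives
$$p_+=Lp+O(\rho^2),\qquad w_+=w+Pd+O(e+\rho^2), \tag{13}$$
where we used $\mathcal R(P)\subset T$. To find $Pd$, apply $P$ to (1):
$$\mu Pd=-Pg-PJ(x)^TJ(x)d. \tag{14}$$

Since $p=H(x-z)+O(\rho^2)$, we have $x-z=w+H^\dagger p+O(\rho^2)$. Let $J'[w]$ be the derivative of $J$ at $z$ in the direction $w$. Using $PH=0$, $JP=0$, (2) and (6), we get
$$\begin{aligned}
Pg&=\tfrac12PD[x-z,x-z]+O(\rho^3)=PD[w,H^\dagger p]+O(e^2+\rho^3),\\
PJ(x)^T&=PJ'[w]^T+O(e+\rho^2),\\
J(x)d&=-JA^\dagger p+O(\rho^2).
\end{aligned}$$
Define the linear map $M(p):T\to T$, which also depends linearly on $p$, by
$$M(p)w=PJ'[w]^TJA^\dagger p-PD[w,H^\dagger p].$$
Then (14) reads $\mu Pd=M(p)w+O(e^2+\rho^3)$. Divide by $\mu=\|p\|(1+O(\rho))$ and note that $\rho^2\le\rho^3/e$. By (13),
$$w_+=\big(I+M(p/\|p\|)\big)w+O(e+\rho^3/e). \tag{15}$$

**Step 5: a linearly convergent sequence.** Choose $\alpha\in(1,3/2)$ and $\beta\in(3/4,1)$ such that
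$$\Lambda=\operatorname{diag}\big(\lambda^{-\alpha}L,\ \lambda^{-\beta}(I+M(q))\big)$$
has no eigenvalue of modulus one. Only finitely many values of $\alpha$ and $\beta$ are excluded.

For large $k$ and $(a,b)$ in the unit ball of $R\times T$, consider the point $x$ with coordinates
$$p=\lambda^kq+\lambda^{\alpha k}a,\qquad w=\lambda^{\beta k}b. \tag{16}$$
At this point $e$ has exact order $\lambda^k$, while $\rho=O(\lambda^{\beta k})$ and $p/\|p\|=q+O(\lambda^{(\alpha-1)k})$. Define $(a_+,b_+)$ by writing $x_+$ in the form (16) with index $k+1$. From (13) and (15), uniformly in $(a,b)$,
$$\begin{aligned}
a_+&=\lambda^{-\alpha}La+O(\lambda^{(2\beta-\alpha)k}),\\
b_+&=\lambda^{-\beta}(I+M(q))b+O\big(\lambda^{(\alpha-1)k}+\lambda^{(1-\beta)k}+\lambda^{(2\beta-1)k}\big).
\end{aligned}$$
All remainders tend to zero. They are continuous in $(a,b)$, because the LM map is continuous outside $X^*$.

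Lemma 5 now provides an LM sequence of the form (16). It converges to $z$, and $\|g_{k+1}\|/\|g_k\|\to\lambda>0$. Its tails start arbitrarily close to $z$, so LM is not locally superlinear at $z$. This is a contradiction. □

**Corollary 1.** *Under Assumptions 1 and 2, and with $\mu_k=\|\nabla f(x_k)\|$, the following are equivalent:*

*a) (R) holds on $U$;*

*b) LM is locally superlinear at every point of $U$;*

*c) LM is locally quadratic at every point of $U$.*

Other vanishing parameters cannot avoid (R) if they retain the step bound of [7] and are superlinear in one step.

**Proposition 1.** *Suppose Assumptions 1 and 2 hold, and let $z\in V$. Let $\mu(x)>0$ be any parameter rule such that $\mu(x)\to0$, $d=O(e)$ and $e_+=o(e)$ as $x\to z$. Then (R) holds at $z$.*

*Proof.* Let $Hv\ne0$ and $x=z+sv$. Along some sequence $s\downarrow0$, the vectors $-d/s$ converge to a limit $u$. Dividing (1) by $s$ gives $Au=Hv$. Moreover, $g_+=o(s)$ gives $H(v-u)=0$. Thus $Su=0$ and $v\in\mathcal N(H)+\mathcal N(S)$. This inclusion is trivial if $Hv=0$, so Lemma 2 applies. □

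### 4.3 Uniform estimates

The constants in Theorem 1 depend on the limit point. The next result tells when a single constant works on a whole neighborhood, as it does in [7].

**Theorem 3.** *Suppose Assumptions 1 and 2 hold, (R) holds on $X^*$ near $x_*$, and $\mu=\|\nabla f(x)\|$. There is $C$ such that $e_+\le Ce^2$ on a neighborhood of $x_*$ if, and only if, $\kappa$ is bounded on $X^*$ near $x_*$.*

*Proof.* If $\kappa$ is bounded, apply Lemma 3 with $z=\bar x$.

For the converse, fix $z\in X^*$ near $x_*$ and a unit vector $v\in\mathcal R(H)$. We must bound $u=A^\dagger Hv$ independently of $z$ and $v$. By Lemma 2, $Su=0$ and $u-v\in\mathcal N(H)$. Consequently,
$$\|u\|\ge\max\{1,\|u-v\|\},\qquad \|Ju\|^2=v^THv\le\|H\|.$$
Below, $C_1,C_2,C_3$ are independent of $z$ and $v$. The $O$-terms and the range of validity in $s$ may depend on them.

Take $x=z+sv$, where $s\to0$ with either sign, and put $\zeta=Pd$. By (6),
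$$d=-su+\zeta+O(s^2),\qquad J(x)d=-sJu+O(s^2),\qquad \mu=|s|\,\|Hv\|+O(s^2).$$
The quotients $\|Pg\|/s^2$ and $\|J(x)P\|/|s|$ are bounded independently of $z$ and $v$, and $\|Hv\|\ge\omega_0$. Thus (14) gives $\|\zeta\|\le C_1|s|$.

Taylor's formula at $z$, combined with (1), yields
$$g_+=Sd-\mu d+s\big(D[v,d]-A'[v]d\big)+\tfrac12D[d,d]+O(|s|^3),$$
where $A'[v]$ is the directional derivative of $A$ at $z$. Multiply by $u^T$ and use $Su=0$ and $u^T\zeta=0$. This gives
$$u^Tg_+=s|s|\,\|Hv\|\,\|u\|^2+cs^2+\Theta(s)+O(|s|^3), \tag{17}$$
where $c$ does not depend on $s$, and
$$\Theta(s)=s\,u^T\big(D[v,\zeta]-A'[v]\zeta\big)-s\,\zeta^TD[u,u]+\tfrac12u^TD[\zeta,\zeta].$$
By (2), $\zeta^TD[u,u]=\zeta^T(D[v,v]+2D[v,u-v])$. Hence $|\Theta(s)|\le C_2\|u\|s^2$. The assumed uniform estimate gives $|u^Tg_+|\le C_3\|u\|s^2$.

Subtract (17) at $-s$ from (17) at $s$, so that the term $cs^2$ cancels. Dividing by $2s^2$ and letting $s\downarrow0$ gives $\omega_0\|u\|^2\le(C_2+C_3)\|u\|$. Therefore $\kappa(z)\le(C_2+C_3)/\omega_0$. □

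If $S=0$ on $X^*$, then $\kappa\le1$. The function $\kappa$ is also locally bounded whenever $J$ has constant rank *on $X^*$*, whatever its rank elsewhere.

**Corollary 2.** *Under the hypotheses of Theorem 3, there is $\delta>0$ such that the iteration count*
$$K(\varepsilon)=\sup_{x_0\in B(x_*,\delta)}\min\{k\mid \operatorname{dist}(x_k,X^*)\le\varepsilon\}$$
*satisfies $K(\varepsilon)=o(\log(1/\varepsilon))$. If $\kappa$ is bounded near $x_*$, or if $F$ is real analytic near $x_*$, then $\delta$ can be chosen so that $K(\varepsilon)=O(\log\log(1/\varepsilon))$.*

*Proof.* Take $\rho_0$ and $\delta$ from the proof of Theorem 1, with $z=x_*$ and $\rho_0$ small. On $B(x_*,\rho_0)$, the ratio $e_+/e$ tends to zero uniformly as $e\to0$. Indeed, a sequence violating this would accumulate at a point of $X^*$, contradicting Lemma 4 there.

Since $e_k\le2^{-k}\delta$, for each $\eta\in(0,1)$ we have $e_{k+1}\le\eta e_k$ from an index that does not depend on $x_0$. Thus
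$$\limsup_{\varepsilon\to0}\frac{K(\varepsilon)}{\log(1/\varepsilon)}\le\frac1{\log(1/\eta)},$$
and we let $\eta\to0$.

If $\kappa$ is bounded, Theorem 3 gives the second assertion. If $F$ is analytic, the function
$$\psi(s)=\sup\{\|g_+\|/\|g\|\ \mid\ x\in B(x_*,\rho_0),\ 0<\|g\|\le s\}$$
is globally subanalytic and tends to zero as $s\downarrow0$. Such a function is either zero for small $s$ or asymptotic to $cs^\gamma$ with $\gamma>0$ [16]. Hence $e_+=O(e^{1+\gamma})$ uniformly for some $\gamma>0$, which again gives the assertion. □

## 5 Illustrative examples

In all the examples $F$ is $C^\infty$ and $f=(1+y^2)/2$, where $y$ is the last variable. Thus $X^*=\{y=0\}$, $e=|y|$, the residue has norm one on $X^*$, and Assumption 2 holds with $\omega=1$.

### Example 1: quadratic convergence with diminishing rank and large $S$

For $\nu>0$, let
$$F(s,t,y)=\big(\cos(\nu(s+y)),\ \sin(\nu(s+y)),\ y\cos t,\ y\sin t\big)^T.$$
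The Jacobian has rank three outside $X^*$ and rank two on $X^*$. There, $H=\operatorname{diag}(0,0,1)$ and $S=-\nu^2vv^T$ with $v=(1,0,1)^T$. Hence (R) holds, although $\|S\|=2\nu^2$ is arbitrarily large. Solving (1) for any $\mu>0$ gives
$$y_+=\frac{W}{1+W}\,y,\qquad W=\mu+\frac{\nu^2\mu}{\nu^2+\mu}\in[\mu,2\mu].$$
With $\mu=\|\nabla f\|=|y|$, we obtain $e_+\le2e^2$ for every $\nu$.

Of the three hypotheses on the linearization error in [7], only the weakest holds here, namely $\|(J(x)-J(z))^TF(z)\|\le\sigma\|x-z\|$ with $\sigma\ge2\nu^2$. The corresponding prescription $\mu\ge\sigma$ would give $e_+/e\ge2\nu^2/(1+2\nu^2)$.

### Example 2: failure of the identity at a single point

The remaining examples belong to the family
$$F(t,y)=(\cos\theta,\ \sin\theta,\ y\cos t,\ y\sin t)^T,\qquad\theta=a(t)+y\,b(t). \tag{18}$$
Put $c=a'(t)+yb'(t)$, so that $\nabla\theta=(c,b)^T$ and $A(t,y)=\nabla\theta\nabla\theta^T+\operatorname{diag}(y^2,1)$. On $X^*$ we have $S=-\nabla\theta\nabla\theta^T$. By Lemma 2 b),
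$$\text{(R) fails at }(t,0)\iff a'(t)=0\ \text{ and }\ b(t)\ne0. \tag{19}$$
For every $\mu>0$, solving (1) gives
$$y_+=\frac{W}{1+W}\,y,\qquad W=\mu+\frac{b^2(y^2+\mu)}{c^2+y^2+\mu},\qquad t_+-t=\frac{cb\,(y-y_+)}{c^2+y^2+\mu}. \tag{20}$$

Take $a(t)=t^2/2$ and $b\equiv1$. Then (R) fails only at the origin, and LM is locally quadratic at every other solution. However, the line $t=0$ is invariant, and on it $e_+/e\ge1/2$ for every $\mu$. Thus it is not enough for (R) to hold on a dense subset.

### Example 3: analytic residuals with uniform order close to one

Take $a'(t)=t^\ell$ and $b(t)=t$ in (18), with an integer $\ell\ge3$. By (19), (R) holds on all of $X^*$, so LM is locally quadratic at every solution.

At the points $(t,-t^\ell)$ with $0<t\le1$, we have $c=0$ and $W=\mu+t^2$. Hence
$$e_+\ge\tfrac12\,e^{1+2/\ell}\qquad\text{for every }\mu>0.$$
No parameter rule therefore has uniform order greater than $1+2/\ell$ near the origin.

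At the points $(t,t^{2\ell})$, with $\mu=|y|$, formula (20) gives $|t_+-t|/e\sim t^{1-\ell}/2$ as $t\downarrow0$. Thus the usual bound $\|d\|=O(e)$ fails under the hypotheses of Theorem 1.

### Example 4: a lower bound for all LM parameters

The last example shows that the first estimate of Corollary 2 is optimal, even if the parameters are chosen with full knowledge of the problem and of the target accuracy.

**Theorem 4.** *Let $\varphi(\varepsilon)=o(\log(1/\varepsilon))$ as $\varepsilon\downarrow0$. There is a $C^\infty$ map $F:\mathbb R^2\to\mathbb R^4$ with the following properties.*

*a) Assumption 2 holds on $\mathbb R^2$ with $\omega=1$, and (R) holds on $X^*=\mathbb R\times\{0\}$. In particular, LM with $\mu_k=\|\nabla f(x_k)\|$ is locally quadratic at every solution.*

*b) For every $\delta>0$ and all sufficiently small $\varepsilon$, there is $x_0\in B(0,\delta)$ such that, for every positive sequence $\{\mu_k\}$, the iterates (1) satisfy*
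$$\operatorname{dist}(x_k,X^*)>\varepsilon\qquad\text{for all }k<\varphi(\varepsilon).$$

*Proof.* For $j\ge1$, put $b_j=2^{-j^2}$ and $\gamma_j=b_j^2/3$. By the hypothesis on $\varphi$, there is a strictly decreasing sequence $\varepsilon_j\in(0,2^{-j})$ such that
$$\frac{\log(2^{-j}/\varepsilon)}{\log(1/\gamma_j)}\ge\varphi(\varepsilon)\qquad\text{for }0<\varepsilon\le\varepsilon_j. \tag{21}$$
Put $c_j=\min\{b_j,\varepsilon_{j+1}^2/8\}$.

Let $\chi\ge0$ be a $C^\infty$ function that equals one on $[-1,1]$ and vanishes outside $[-2,2]$. The functions $\chi_j(t)=\chi(2^{j+3}(t-2^{-j}))$ have disjoint supports, and $\chi_j=1$ on the interval $I_j=\{t\mid |t-2^{-j}|\le2^{-j-3}\}$. Define $F$ by (18), with $a(0)=0$ and
$$a'(t)=\sum_{j\ge1}c_j\chi_j(t),\qquad b(t)=\sum_{j\ge1}b_j\chi_j(t).$$
For each $i$, the $i$-th derivatives of the $j$-th terms are $O(2^{-j^2+ij})$, so both sums are $C^\infty$. They have the same zeros, so (R) holds on $X^*$ by (19). Together with Theorem 1, this proves a).

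For b), choose $j$ with $\varepsilon_{j+1}<\varepsilon\le\varepsilon_j$, and start at $x_0=(2^{-j},2^{-j})$. This point lies in $B(0,\delta)$ when $\varepsilon$ is small.

Suppose that $t_i\in I_j$ and $y_i>\varepsilon$. In (20) we then have $b=b_j$ and $c=c_j\le y_i$. Hence $W\ge b_j^2/2$, whatever $\mu_i$ is. It follows that
$$\gamma_jy_i\le y_{i+1}<y_i,\qquad |t_{i+1}-t_i|\le\frac{c_j}{\varepsilon_{j+1}^2}(y_i-y_{i+1})\le\frac{y_i-y_{i+1}}8.$$
The last bounds telescope to at most $y_0/8=2^{-j-3}$. By induction, $t_k\in I_j$ and $y_k\ge\gamma_j^k2^{-j}$, up to and including the first index $k$ with $y_k\le\varepsilon$. If such an index exists, it is at least $\varphi(\varepsilon)$ by (21). □

## 6 Conclusions and future perspectives

For $C^4$ residuals under a gradient error bound, the rank identity (R) marks the exact limit of stable superlinear convergence of LM with $\mu_k=\|\nabla f(x_k)\|$ on open pieces of the stationary set. It allows a large second-order term and changes of rank, and it always yields quadratic convergence of each sequence. It is nevertheless an equality condition, and at isolated solutions it gives nothing beyond $S=0$.

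Uniform quadratic estimates have a strictly smaller range, described by the boundedness of $(J^TJ)^\dagger\nabla^2f$. Outside it, analytic problems keep a doubly logarithmic iteration count. Smooth problems can require any prescribed $o(\log(1/\varepsilon))$ number of iterations, under every choice of LM parameters.

Two questions remain open here. One is the exact criterion for residuals that are only $C^2$, where the intermediate orders $1+\delta$ of [7] become relevant. The other is whether Theorem 2 extends to every vanishing parameter rule, without the step bound and the one-step rate assumed in Proposition 1.
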